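# Tetrachoric Correlations Have a Finite Factor Structure Only When the Latent Factors Are Normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor analysis of high-dimensional binary data is often based on tetrachoric correlations. Under a probit model with $d$ normal factors, their matrix has an exact $d$-factor structure. We ask which other factor distributions leave it with finitely many factors, and we show that there are none. For a single non-normal factor, the tetrachoric correlations are algebraically independent functions of the thresholds. For almost all thresholds, an exact fit to $p$ features then requires at least about $p-\sqrt{2p}$ factors. For any non-normal factor vector and varied features, the matrix has unboundedly many positive and unboundedly many negative eigenvalues of order $p$. Neither result needs a moment condition. As consequences, the leading eigenvectors generically miss the loading subspace, and the smallest eigenvalue gives a test of latent normality that is consistent against every non-normal factor distribution.

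**Keywords:** Algebraic independence, Asymptotic identifiability, Difficulty factors, High-dimensional binary data, Tetrachoric correlation.

## 1. Introduction

The tetrachoric correlation of Pearson (1900) is the usual route from binary data to factor analysis. Ferguson (1941) observed that ordinary correlations between binary items show extra factors when the items differ in difficulty. Wherry and Gaylord (1944) recommended tetrachoric correlations as the remedy. The remedy is exact under a probit model with a normal latent trait (Lord and Novick, 1968, Chapter 16), and it underlies the method of Muthén (1978). More recently, Shi et al. (2024) carried it to a diverging number $p$ of features. They showed that the leading eigenvectors of the tetrachoric matrix recover the loading subspace as $p\to\infty$, and they called this property asymptotic identifiability.

Their paper also suggests a question. It takes the latent responses to be normal, but it assumes bounded factors when it estimates factor scores (their condition (C5)). By Cramér's decomposition theorem, a nondegenerate bounded factor plus an independent error is never normal. Moreover, the factor scores in their application form three clusters. Suppose then that the probit factor model is exactly right, but the factors are bounded, clustered or otherwise non-normal. How many factors does the tetrachoric matrix have, and is it still a correlation matrix?

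It has long been recognized that something can go wrong. Gourlay (1951) and McDonald and Ahlawat (1974) discussed extra factors that survive the use of tetrachoric correlations. Lord and Novick (1968) noted that a unidimensional model need not give unit rank; see also Hattie (1985). Grønneberg et al. (2020) and Grønneberg and Foldnes (2024) showed how strongly latent correlations and factor analyses depend on the assumed distributions. Other authors avoid the normality assumption by working with the data matrix itself (Chen et al., 2019; Zhang et al., 2020). To our knowledge, no earlier work determines which factor distributions produce extra factors, or how many they produce. For instance, one might expect bounded or finitely supported factors to add only a few.

This article makes two main contributions. The first concerns a fixed number of features. With one non-normal factor, the tetrachoric correlations satisfy no polynomial identity at all. Hence every tetrad, pentad or higher constraint of factor analysis (Drton et al., 2007) fails for almost all thresholds. The second concerns a diverging number of features. For every non-normal factor vector, the limiting operator has infinitely many eigenvalues of each sign. Each of finite rank and positive semidefiniteness therefore characterizes the normal distribution.

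Section 2 states these results and their statistical consequences. Section 3 computes the size of the extra factors in two examples, and Section 4 lists some open problems. Appendix A proves the main results, using four lemmas that are verified in Appendix B.

## 2. Methodology

### 2.1. A Probit Model with Arbitrary Factors

Let $Z_1,\dots,Z_n$ be independent copies of a random vector $Z\in\mathbb R^d$. Let $\epsilon_{ij}$ be independent standard normal variables that are independent of the factors. We observe

$$Y_{ij}=I(a_j^\top Z_i+\epsilon_{ij}>t_j),\qquad 1\le i\le n,\quad 1\le j\le p. \tag{1}$$

This is the conditional probit model of Shi et al. (2024), with each loading vector and threshold divided by the standard deviation of the error. We leave the distribution of $Z$ unrestricted. Degenerate normal distributions, including point masses, are counted as normal.

We identify a feature with its slope and threshold, $x=(a,t)\in\mathbb R^{d+1}$. Its response function is $F_x(z)=\Phi(a^\top z-t)$, and we put $c(x)=-\Phi^{-1}\{EF_x(Z)\}$. Let $\phi_2(\cdot,\cdot;\rho)$ be the standard bivariate normal density with correlation $\rho$. Its upper orthant probability is

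$$\ell(c_1,c_2;\rho)=\Phi(-c_1)\Phi(-c_2)+\int_0^\rho\phi_2(c_1,c_2;v)\,dv. \tag{2}$$

The *tetrachoric kernel* $\rho(x,y)\in(-1,1)$ is the unique solution of

$$\ell\{c(x),c(y);\rho(x,y)\}=E\{F_x(Z)F_y(Z)\}. \tag{3}$$

The population tetrachoric matrix $\Sigma=(\sigma_{jk})$ has unit diagonal and $\sigma_{jk}=\rho(x_j,x_k)$ for $j\ne k$, where $x_j=(a_j,t_j)$. The moment estimator $\widehat\Sigma$ replaces the probabilities in (3) by sample frequencies. If a $2\times2$ table has an empty cell, any value in $[-1,1]$ may be used. Exchanging the codes 0 and 1 of a feature turns $x$ into $-x$, and $\rho(-x,y)=-\rho(x,y)$.

If $Z$ is normal with covariance matrix $V$, then

$$\rho(x_j,x_k)=\frac{a_j^\top Va_k}{(1+a_j^\top Va_j)^{1/2}(1+a_k^\top Va_k)^{1/2}}. \tag{4}$$

The thresholds drop out, and $\Sigma$ follows a $d$-factor model. We next study every other case.

### 2.2. The Number of Factors for Fixed Dimension

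A factor model with few factors imposes polynomial constraints on $\Sigma$. The simplest is the tetrad constraint $\sigma_{12}\sigma_{34}=\sigma_{13}\sigma_{24}$. The following theorem shows that no such constraint survives a departure from normality. It is proved in Appendix A.1. "Almost all" refers to Lebesgue measure.

**Theorem 1.** *Assume that $Z$ is not normal, and let $p\ge2$. Let $\Pi$ be any nonzero real polynomial in $p(p-1)/2$ variables.*

1. *If $d=1$, then for every choice of nonzero slopes $a_1,\dots,a_p$, we have $\Pi\{(\sigma_{jk})_{j<k}\}\neq0$ for almost all $(t_1,\dots,t_p)$.*
2. *If $d$ is arbitrary and $E\exp(\delta\|Z\|^2)<\infty$ for some $\delta>0$, then $\Pi\{(\sigma_{jk})_{j<k}\}\ne0$ for almost all $(x_1,\dots,x_p)$.*

*In both cases, outside a null set, every representation $\Sigma=\Lambda\Lambda^\top+D$ with $\Lambda\in\mathbb R^{p\times r}$ and diagonal $D$ has*

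$$r\ge\frac{2p+1-\sqrt{8p+1}}2. \tag{5}$$

The right-hand side of (5) is the bound of Ledermann (1937). Shapiro (1982) proved that it holds for almost every covariance matrix. His result does not apply here, because the matrices in part 1 form a family with only $p$ parameters.

Part 1 allows equal slopes, so it covers items that differ only in difficulty. With $p=4$, it says that the tetrad constraint holds on a set of thresholds of positive measure if and only if $Z$ is normal. With $p=200$, as in the application of Shi et al. (2024), an exact fit needs one factor if $Z$ is normal and at least 181 otherwise. Part 2 covers bounded factors and finite normal mixtures.

### 2.3. Pervasive Eigenvalues

Theorem 1 concerns exact fit. In high dimensions, a factor is usually counted only if its eigenvalue has order $p$. For a set $S$ of features, let $N_+(S)$ be the supremum of the number of positive eigenvalues of the matrices $\{\rho(y_k,y_l)\}_{k,l\le m}$, taken over all $m$ and all $y_1,\dots,y_m\in S$. Define $N_-(S)$ in the same way with negative eigenvalues. The next theorem is proved in Appendix A.2.

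**Theorem 2.** *Let $S\subset\mathbb R^{d+1}$ have an interior point. If $Z$ is normal, then $N_+(S)\le d$ and $N_-(S)=0$. If $Z$ is not normal, then $N_+(S)=N_-(S)=\infty$.*

The set $S$ may be arbitrarily small, and $Z$ may be discrete, singular or heavy-tailed. To pass to the sample matrix, we use the following conditions.

- **(A1)** (*Limiting design*) The features $x_1,\dots,x_p$ lie in a fixed compact box $\mathcal X\subset\mathbb R^{d+1}$ with nonempty interior. Their empirical distribution $\mu_p$ converges weakly to a distribution $\mu$, called the design.
- **(A2)** (*Varied features*) The support of $\mu$ has an interior point.

Both conditions hold almost surely if the features are drawn independently from a positive density on $\mathcal X$.

Let $\mathcal T_\mu$ be the integral operator on $L^2(\mu)$ with kernel $\rho$. Write $\lambda_1^+\ge\lambda_2^+\ge\cdots$ for its positive eigenvalues and $\lambda_1^-\le\lambda_2^-\le\cdots$ for its negative eigenvalues. A finite list is completed with zeros. The eigenvalues of a matrix are written in decreasing order. The following theorem is proved in Appendix A.3.

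**Theorem 3.** *Assume (A1) and (A2), and let $n,p\to\infty$ at arbitrary rates.*

1. *For every fixed $k$, we have $\lambda_k(\widehat\Sigma)/p\to\lambda_k^+$ and $\lambda_{p+1-k}(\widehat\Sigma)/p\to\lambda_k^-$ in probability. The same limits hold for $\Sigma$.*
2. *If $Z$ is not normal, then $\lambda_k^-<0<\lambda_k^+$ for every $k$.*
3. *The probability that $\lambda_p(\widehat\Sigma)<-pn^{-1/2}\log n$ tends to 0 if $Z$ is normal, and to 1 otherwise.*

Thus, for non-normal factors, any rule that retains the eigenvalues above a cutoff of order $o(p)$ selects a diverging number of factors. The population matrix $\Sigma$ is also indefinite for all large $p$, so more observations cannot repair it. Part 3 turns this defect into a test of normality within model (1). The test needs neither $d$ nor a fitted model. It uses only two-way tables, whereas the test of Muthén and Hofacker (1988) uses three-way tables.

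### 2.4. Asymptotic Identifiability

One might hope that the first $d$ eigenvectors remain correct despite the extra factors. Assume $E(Z)=0$ and $\operatorname{cov}(Z)=I_d$. The standardized loading matrix $B\in\mathbb R^{p\times d}$ then has rows $b(x_j)^\top$, where $b(x)=a/(1+\|a\|^2)^{1/2}$.

Let $\Sigma_d$ and $\widehat\Sigma_d$ contain $d$ leading eigenvectors of $\Sigma$ and $\widehat\Sigma$. Let $H_A$ be the projection onto the column space of a matrix $A$, and put $\mathcal D(B,A)=\operatorname{tr}(H_B-H_A)^2$. Under normality, Shi et al. (2024) proved that $\mathcal D(B,\Sigma_d)\to0$. The next theorem, proved in Appendix A.4, shows that normality is necessary for this to hold across designs.

**Theorem 4.** *Assume that $Z$ is standardized as above and is not normal. Give the set of designs with support $\mathcal X$ the weak topology. For every $\mu$ in an open dense subset, there is a $\delta>0$ such that, under (A1),*

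$$\liminf_{p\to\infty}\mathcal D(B,\Sigma_d)>\delta\qquad\text{and}\qquad P\{\mathcal D(B,\widehat\Sigma_d)>\delta\}\to1\quad\text{as }n,p\to\infty .$$

## 3. Analytical Examples

The theorems above do not say how large the extra factors are. We compute their size in two opposite settings. In both, $d=1$ and $Z$ is bounded, with mean 0 and variance 1. The proofs are in Appendix A.5.

### 3.1. Weak Features

Let $\kappa_3$ and $\kappa_4$ be the third and fourth cumulants of $Z$. Fix a compactly supported design $\mu$ with $\int a^2d\mu>0$. Let $\mu_\varepsilon$ be the design obtained by multiplying every slope by $\varepsilon$.

**Proposition 1.** *As $\varepsilon\to0$, the operator $\mathcal T_{\mu_\varepsilon}$ has one eigenvalue equal to $\varepsilon^2\int a^2d\mu+O(\varepsilon^3)$. Another equals*

$$\frac{\varepsilon^4}4(\kappa_4-\kappa_3^2)\min_{v\in\mathbb R}\int(a^2t-va)^2\,d\mu+O(\varepsilon^5).$$

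*All remaining eigenvalues are $O(\varepsilon^5)$.*

The first extra factor is therefore small, and it loads on $a^2t$, as a difficulty factor should. For a uniform factor, $\kappa_4-\kappa_3^2=-6/5$. For two latent classes, it equals $-2$ whatever the class proportions. In both cases the extra eigenvalue is negative whenever the minimum above is positive. A plot of the leading eigenvalues would not display it.

### 3.2. Rare Features

With rare features, the extra factors can be as strong as the leading one.

**Proposition 2.** *For every $k\ge1$ and $\eta\in(0,1)$, there is a compactly supported design satisfying (A2) for which $\lambda_k^+\ge(1-\eta)\lambda_1^+$ and $\lambda_k^-\le-(1-\eta)\lambda_1^+$.*

Hence any bounded one-dimensional factor can appear as $k$ factors of nearly equal strength. The construction uses features with very small probabilities, and their correlations are themselves small.

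## 4. Conclusions

In the probit factor model, tetrachoric correlations remove difficulty factors if and only if the latent factors are normal. Otherwise the number of pervasive factors is unbounded, and the population matrix is eventually indefinite.

Three questions remain open. First, Theorem 1 allows equal slopes, but Theorem 2 lets the slopes vary. We do not know whether positive semidefiniteness alone forces normality when all slopes are equal. Second, it would be useful to know how fast $\lambda_k^\pm$ decay for a given factor distribution. Third, our proofs use the normal error distribution, and other links such as the logistic link would need different arguments.

## Appendix A. Proof of the Main Theoretical Results

We write $A\sim B$ if $A/B\to1$. We use without comment that a nonzero real-analytic function on a connected open set vanishes only on a null set.

### Appendix A.1. Proof of Theorem 1

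The proof has four steps. Step 1 reduces a polynomial identity to one pair of features. Step 2 transfers it to a cumulant generating function. Step 3 shows that this forces normality. Step 4 gives the remaining conclusions.

**Step 1.** Let $d=1$. By recoding, we may assume that all slopes are positive. By Lemma 1, the $\sigma_{jk}$ are analytic in $(t_1,\dots,t_p)$. For part 1, it therefore suffices to show that no nonzero polynomial in them vanishes identically.

Suppose that one does, and take such a $\Pi$ of least degree. After relabelling, it involves $\sigma_{12}$. By minimality, $\partial\Pi/\partial\sigma_{12}$ does not vanish identically as a function of the thresholds. Fix $t_3,\dots,t_p$ so that it does not vanish identically in $(u,v)=(t_1,t_2)$.

Put $K(u,v)=\sigma_{12}$, $U(u)=(\sigma_{1k})_{k\ge3}$ and $V(v)=(\sigma_{2k})_{k\ge3}$. Then $K(u,v)$ is a root of a nonzero polynomial whose coefficients are polynomials in $U(u)$ and $V(v)$.

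Let $m=2p+37$. Consider the $m^2$ entries of the matrix

$$w\,\{K(u_i,v_j)\}_{i,j\le m}+A_1A_2^\top$$

as analytic functions of $u_i$, $v_j$, $w\in\mathbb R$ and $A_1,A_2\in\mathbb R^{m\times20}$. We work in the field of fractions of such functions. Every entry is algebraic over the subfield generated by the $U(u_i)$, the $V(v_j)$, $w$, and the entries of $A_1$ and $A_2$. This subfield has transcendence degree at most $2m(p-2)+40m+1<m^2$ over $\mathbb R$. Hence there is a nonzero polynomial $\Pi^*$ on $m\times m$ matrices such that

$$\Pi^*\big[w\{K(u_i,v_j)\}+L\big]=0 \tag{6}$$

for all real $u_i,v_j,w$ and all real matrices $L$ of rank at most 20.

**Step 2.** Put $a_0^2=a_1^2+a_2^2$, and define

$$M(\zeta)=\frac{E\exp(\zeta Z-a_0^2Z^2/2)}{E\exp(-a_0^2Z^2/2)}. \tag{7}$$

This function is entire and satisfies $|M(\zeta)|\le C\exp\{|\zeta|^2/(2a_0^2)\}$. Let $\gamma=\log M$ on the real line.

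By Lemma 4, every matrix $\{\gamma(a_1u_i+a_2v_j)\}$ is a limit of matrices of the form appearing in (6). After rescaling the variables, we obtain

$$\Pi^*\big[\{\gamma(u_i+v_j)\}\big]=0\qquad\text{for all real }u_i,v_j. \tag{8}$$

**Step 3.** Suppose that $M$ has a zero $\zeta_0\in\mathbb C$, of multiplicity $k$. The set $\Omega\subset\mathbb C^{2m}$ on which $\prod_{i,j}M(u_i+v_j)\ne0$ is connected and contains the origin. Identity (8) persists under analytic continuation along every path in $\Omega$.

Fix $(i,j)$. Every other form $u_{i'}+v_{j'}$ is nonconstant on the hyperplane $u_i+v_j=\zeta_0$, and $M$ has at most countably many zeros. So this hyperplane contains a point at which no other factor $M(u_{i'}+v_{j'})$ vanishes. Take a loop in $\Omega$ that goes from the origin to a small neighbourhood of this point, circles the hyperplane once, and returns the same way. It adds $2\pi\mathrm ik$ to the $(i,j)$ entry in (8) and leaves the other entries unchanged.

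Composing such loops and using $\gamma(0)=0$, we get $\Pi^*(2\pi\mathrm ikN)=0$ for every integer matrix $N$. This forces $\Pi^*=0$, a contradiction.

Thus $M$ has no zeros. By Hadamard's factorization theorem, $\gamma$ is a polynomial of degree at most 2, as in the classical proof of Cramér's theorem. So the law of $Z$, reweighted by $\exp(-a_0^2z^2/2)$, is normal. Undoing the weight shows that $Z$ is constant or has a density whose logarithm is quadratic. In either case $Z$ is normal. This contradiction proves part 1.

**Step 4.** For part 2, choose $g$ such that $g^\top Z$ is not normal. By Lemma 1, $\Pi\{(\sigma_{jk})\}$ is analytic in $(x_1,\dots,x_p)$. By part 1, it does not vanish identically on the set where $a_1=\dots=a_p=g$. Part 2 follows.

Finally, let $r\le p$. After a rotation, $\Lambda$ is lower triangular and has $pr-r(r-1)/2$ free entries. If (5) fails, this number is less than $p(p-1)/2$. Then some nonzero polynomial vanishes on the off-diagonal entries of every $\Lambda\Lambda^\top$. Applying parts 1 and 2 to these finitely many polynomials, one for each $r$, proves (5). ∎

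### Appendix A.2. Proof of Theorem 2

The normal case follows from (4). For the converse, we assume that $\min\{N_+(S),N_-(S)\}<\infty$ and prove that $Z$ is normal. Step 1 reduces the problem to one dimension, and Step 2 excludes bounded factors. Step 3 derives linear relations between step functions. Step 4 uses them to exclude factors bounded on one side, and Steps 5 and 6 treat the remaining case.

**Step 1.** Let $\mathcal U=(0,\infty)\times\mathbb R$. For all vectors $g$ in some nonempty open cone, the set $\{(a,t)\in\mathcal U:(ag,t)\in S\}$ has an interior point. On this set, $\rho$ is the tetrachoric kernel of the scalar factor $W=g^\top Z$. By Lemmas 1 and 3, this kernel satisfies

$$r:=\min\{N_+(\mathcal U),N_-(\mathcal U)\}<\infty. \tag{9}$$

It suffices to show that (9) makes $W$ normal. Indeed, the cone contains a basis, so $Z$ then has moments of all orders. The cumulants of $g^\top Z$ of order at least three are polynomials in $g$ that vanish on an open set. They therefore vanish for every $g$, and $Z$ is normal.

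From now on, $W$ is nonconstant and satisfies (9). Recoding a feature changes a kernel matrix by a congruence. We may therefore use negative slopes as well, and we may replace $W$ by $-W$. We also note that the numbers of positive and of negative eigenvalues cannot increase in a limit of matrices.

**Step 2.** Suppose that $W$ is bounded, with essential infimum $w_-$ and essential supremum $w_+$. Let $\psi(\theta)=\log Ee^{\theta W}$, and consider the features $x_\theta=(\theta/T,T)$ as $T\to\infty$.

We have $F_{x_\theta}(w)/\Phi(-T)\to e^{\theta w}$ uniformly for bounded $w$. Hence $c(x_\theta)\sim T$, and

$$\frac{E(F_{x_\theta}F_{x_{\theta'}})}{EF_{x_\theta}\,EF_{x_{\theta'}}}\to\exp\{\psi(\theta+\theta')-\psi(\theta)-\psi(\theta')\}.$$

If $c_1\sim c_2\sim T$, then $\phi_2\{c_1,c_2;v/(c_1c_2)\}/\{\phi(c_1)\phi(c_2)\}\to e^v$ uniformly for bounded $v$. By (2), it follows that $\ell\{c_1,c_2;v/(c_1c_2)\}/\{\Phi(-c_1)\Phi(-c_2)\}\to e^v$. Since $\ell$ increases in $\rho$, we conclude that

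$$T^2\rho(x_\theta,x_{\theta'})\to\psi(\theta+\theta')-\psi(\theta)-\psi(\theta').$$

Next, $\psi(R\theta)/R\to\max(w_+\theta,w_-\theta)$ as $R\to\infty$. Take $0<\theta_1<\dots<\theta_k$ and the $2k$ features $x_{\pm R\theta_l}$. Let $T\to\infty$ and then $R\to\infty$. Their kernel matrix, multiplied by $T^2/R$, tends to

$$-(w_+-w_-)\begin{pmatrix}0&A\\A&0\end{pmatrix},\qquad A=\{\min(\theta_l,\theta_{l'})\}_{l,l'\le k}. \tag{10}$$

The matrix $A$ is positive definite, so (10) has $k$ eigenvalues of each sign. For $k>r$, this contradicts (9). Thus $W$ is unbounded, and we may assume that it is unbounded below.

**Step 3.** Call $u$ a *cut point* if $P(W>u)>0$ and $P(u-\eta<W\le u)>0$ for all $\eta>0$. There are cut points tending to $-\infty$. Put $h(s)=\Phi^{-1}\{P(W\le s)\}$.

For a cut point $u$, let $G_u(w)=I(w>u)$. This is the pointwise limit of the response functions $\Phi\{a(w-u-a^{-1/2})\}$ as $a\to\infty$. Equation (3) also defines $\rho\in[-1,1]$ when one or both response functions are of this form. The extension is continuous, because $\ell$ is continuous and strictly increasing in $\rho\in[-1,1]$. Adding the $G_u$ to $\mathcal U$ therefore does not change $N_\pm$. Moreover, $\rho(G_u,G_{u'})=1$ for all cut points $u,u'$.

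We claim that for any $r+2$ distinct cut points $u_0,\dots,u_{r+1}$, there are real numbers $\alpha_l$, not all zero, with

$$\sum_l\alpha_l\{1-\rho(G_{u_l},y)\}=0\qquad\text{for all }y\in\mathcal U. \tag{11}$$

If not, the $r+1$ functions $\rho(G_{u_l},\cdot)-\rho(G_{u_0},\cdot)$ are linearly independent. Their values at suitable points $y_1,\dots,y_{r+1}$ then form an invertible matrix $C$. On the $r+1$ contrasts between $u_l$ and $u_0$, together with the $y_k$, the quadratic form of the kernel has the matrix

$$\begin{pmatrix}0&C\\C^\top&*\end{pmatrix}.$$

This matrix has $r+1$ eigenvalues of each sign, contrary to (9).

We shall use (11) with $y=(a,as)$, where $s$ exceeds the cut points and $a\to\infty$. For the pair $(G_u,y)$, write $c_1=h(u)$, $c_2=c(y)$ and $\rho=\rho(G_u,y)$. Both response functions are nondecreasing, so $\rho\ge0$. The probability of the outcome $(0,1)$ is $P_{01}=E[I(W\le u)\Phi\{a(W-s)\}]>0$. By the definition of a cut point,

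$$-2\log P_{01}\sim a^2(s-u)^2. \tag{12}$$

Below, $\omega$, $q$, $\xi_1$ and $\xi_2$ are the quantities of Lemma 2.

**Step 4.** Suppose that $w_+<\infty$, and take $s>w_+$. Then $c_2\sim a(s-w_+)$, while $c_1$ is fixed. By (12) and Lemma 2(1), $\xi_1^2=q-c_2^2\to\infty$. If $\xi_1<0$, then $0\le\rho<c_1/c_2$, which keeps $\xi_1$ bounded. Hence $\xi_1\to+\infty$. Also $\xi_2\ge c_2-|c_1|\to\infty$.

Lemma 2(2) now gives $q\sim a^2(s-u)^2$. Therefore $1-\rho^2\sim c_2^2/q\to(s-w_+)^2/(s-u)^2$, and (11) becomes

$$\sum_l\alpha_l\left[1-\frac{\{(w_+-u_l)(2s-w_+-u_l)\}^{1/2}}{s-u_l}\right]=0,\qquad s>w_+.$$

Let $u$ be the largest $u_l$ with $\alpha_l\neq0$. By analyticity, the identity holds for all $s>(w_++u)/2$. At this endpoint, the term for $u$ has an unbounded derivative, and the other terms are analytic. This is impossible.

So $W$ is unbounded on both sides. In particular, $h$ is finite on $\mathbb R$ and $h(s)\to\pm\infty$ as $s\to\pm\infty$.

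**Step 5.** We show that $h$ is a rational function. Let $s$ be a continuity point of $h$ with $h(s)>h(u)$. Then $c_2\to h(s)$, and $q\to\infty$ by Lemma 2(1). Since $\omega^2q$ is bounded, we have $\rho\to1$ and $\xi_1,\xi_2\to+\infty$. By (12) and Lemma 2(2), $q\sim a^2(s-u)^2$. Hence

$$1-\rho\sim\frac{L_u(s)^2}{2a^2},\qquad L_u(s)=\frac{h(s)-h(u)}{s-u}. \tag{13}$$

Fix $s_0$. Choose infinitely many disjoint blocks of $r+2$ cut points, all with $h(u)<h(s_0)$. For each block, take the coefficients in (11) and define

$$J(s,X)=\frac{\sum_l\alpha_l\{X-h(u_l)\}^2(s-u_l)^{-2}}{\sum_l\alpha_l(s-u_l)^{-2}}=X^2+\beta_1(s)X+\beta_0(s).$$

The denominator is a nonzero rational function, so $\beta_0$ and $\beta_1$ are rational. By (11) and (13), $J\{s,h(s)\}=0$ for all but countably many $s>s_0$. There are two cases.

If two blocks give different polynomials $J$, their difference is a nonzero polynomial of degree at most one in $X$. It vanishes at $X=h(s)$, so $h$ agrees with a rational function at all but countably many $s>s_0$.

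Otherwise all blocks give the same $J$. Whenever $\alpha_l\ne0$, letting $s\to u_l$ gives $J(u_l,X)=\{X-h(u_l)\}^2$. The rational function $\beta_1^2-4\beta_0$ thus has infinitely many zeros and vanishes identically. Hence $h=-\beta_1/2$ at all but countably many $s>s_0$.

Since $s_0$ is arbitrary, $h$ agrees with a single rational function outside a countable subset of $\mathbb R$. Because $h$ is locally bounded and right-continuous, this function has no real poles and equals $h$ everywhere. It follows that $h$ is strictly increasing, and that $W$ has the bounded continuous density $f=\phi(h)h'$.

**Step 6.** We compute the next term in (13). Let $h'(u)>0$ and $s>u$, and write $\Delta=s-u$ and $L=L_u(s)$. Expanding $\Phi(c_2)=E\Phi\{h(s-\epsilon/a)\}$, where $\epsilon$ is standard normal, gives

$$c_2=h(s)+\frac{h''(s)-h(s)h'(s)^2}{2a^2}+o(a^{-2}). \tag{14}$$

By Mills' ratio and dominated convergence,

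$$P_{01}=\int_0^\infty\Phi\{-a(\Delta+v)\}f(u-v)\,dv\sim\frac{h'(u)}{2\pi a^3\Delta^2}\exp\Big\{-\frac{h(u)^2+a^2\Delta^2}2\Big\}.$$

On the other hand, $\omega\sim L/a$ by (13), and $\xi_1\xi_2\sim q\sim a^2\Delta^2$. So Lemma 2(2) gives $P_{01}\sim Le^{-q/2}/(2\pi a^3\Delta^2)$. Comparing the two expressions, we obtain

$$q=a^2\Delta^2+h(u)^2+2\log\{L/h'(u)\}+o(1). \tag{15}$$

The definition of $q$ can be rearranged as

$$1-\rho=\frac{(c_2-c_1)^2}{2q-(1-\rho)q-2c_1c_2},$$

and $(1-\rho)q\to L^2\Delta^2/2$. Substituting (14) and (15) gives

$$1-\rho=\frac{L_u(s)^2}{2a^2}+\frac1{a^4}\left\{R_u(s)-\frac{L_u(s)^2}{(s-u)^2}\log L_u(s)\right\}+o(a^{-4}),$$

where $R_u$ is a rational function of $s$.

Now choose $r+2$ distinct points $u_l$ with $h'(u_l)>0$. The coefficient of $a^{-4}$ in (11) must vanish. Hence, for $s>\max_lu_l$,

$$\sum_l\alpha_l\frac{L_{u_l}(s)^2}{(s-u_l)^2}\log L_{u_l}(s)=\sum_l\alpha_lR_{u_l}(s). \tag{16}$$

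Write $h=h_1/h_0$ with coprime polynomials. Since $|h(s)|\to\infty$, we have $\deg h_1>\deg h_0$. Suppose that $\deg h_1\ge2$, and fix $l$ with $\alpha_l\ne0$. The polynomial $h_1-h(u_l)h_0$ has a simple root at $u_l$, so it has another root $\zeta\in\mathbb C$. By coprimality, $h_0(\zeta)\ne0$. Thus $h(\zeta)=h(u_l)$ and $L_{u_l}(\zeta)=0$. For $l'\ne l$, we have $h(\zeta)\ne h(u_{l'})$, so $L_{u_{l'}}(\zeta)$ is finite and nonzero.

Continue (16) analytically once around $\zeta$. The term with index $l$ changes by a nonzero multiple of $L_{u_l}(s)^2/(s-u_l)^2$, and no other term changes. This is a contradiction. Therefore $h$ is affine, and $W$ is normal. ∎

### Appendix A.3. Proof of Theorem 3

**Step 1.** We bound the sampling error. By compactness, the four cell probabilities of any two features in $\mathcal X$ exceed some $\delta>0$. The tetrachoric correlation is a Lipschitz function on the set of tables whose cells are all at least $\delta/2$. Any other table is at distance at least $\delta/2$ from the true one, and the error never exceeds 2.

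So $|\widehat\sigma_{jk}-\sigma_{jk}|$ is always at most a constant times the distance between the sample and population tables. This gives

$$E\|\widehat\Sigma-\Sigma\|_F^2\le Cp^2/n. \tag{17}$$

Also, $\Sigma$ differs from $K_p=\{\rho(x_j,x_k)\}$ by a diagonal matrix of norm at most 2. By Weyl's inequality, it suffices to prove part 1 for $K_p$.

**Step 2.** We use a standard spectral approximation; see Koltchinskii and Giné (2000) for random designs. The nonzero eigenvalues of $K_p/p$ are those of $\mathcal T_{\mu_p}$.

By Skorokhod's theorem, there are maps $X_p,X:[0,1]\to\mathcal X$ with laws $\mu_p,\mu$ such that $X_p\to X$ almost everywhere. The kernels $\rho\{X_p(\cdot),X_p(\cdot)\}$ then converge to $\rho\{X(\cdot),X(\cdot)\}$ in $L^2([0,1]^2)$. The associated operators have the same nonzero eigenvalues as $\mathcal T_{\mu_p}$ and $\mathcal T_\mu$. Hence $\lambda_k^\pm$ depend continuously on the design.

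Finally, $\|K_p/p\|_F\le1$ implies that $\lambda_k(K_p/p)\ge-o(1)$ and $\lambda_{p+1-k}(K_p/p)\le o(1)$. Part 1 follows.

**Step 3.** Let $y_1,\dots,y_m$ lie in the support of $\mu$. Let $f_k$ be the indicator of a small ball around $y_k$, divided by its $\mu$-measure. As the balls shrink, $\langle f_k,\mathcal T_\mu f_l\rangle\to\rho(y_k,y_l)$. Theorem 2 and the min-max principle give part 2.

If $Z$ is normal, then $\Sigma$ is positive semidefinite. By (17) and Markov's inequality, the event in part 3 has probability at most $C/(\log n)^2$. If $Z$ is not normal, its probability tends to 1 by parts 1 and 2. ∎

### Appendix A.4. Proof of Theorem 4

**Step 1.** Let $\mathcal V\subset C(\mathcal X)$ be the span of the $d$ coordinates of $b$. Put $m_\mu(x)=\int\rho(x,y)b(y)\,d\mu(y)$. Call a probability measure $\mu$ *invariant* if every coordinate of $m_\mu$ belongs to $\mathcal V$. The map $\mu\mapsto m_\mu$ is affine, and it is continuous from the weak topology to the uniform norm. So the non-invariant measures form an open set.

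Some point mass $\delta_y$ is not invariant. Otherwise $\rho(\cdot,y)\in\mathcal V$ whenever $b(y)\ne0$, while $\rho(\cdot,y)=0$ when $b(y)=0$. This would give $N_+(\mathcal X)\le d$, contrary to Theorem 2.

If $\mu$ is invariant, then $(1-\eta)\mu+\eta\delta_y$ is not invariant for any $\eta\in(0,1)$. Hence the non-invariant designs are also dense among those with support $\mathcal X$.

**Step 2.** Let $\mu$ be non-invariant with support $\mathcal X$. The $j$th row of $\Sigma B/p$ is $m_\mu(x_j)^\top+o(1)$, uniformly in $j$. The matrix $\int bb^\top d\mu$ is positive definite. Therefore

$$p^{-3}\|(I_p-H_B)\Sigma B\|_F^2\to\delta_0:=\min_{A\in\mathbb R^{d\times d}}\int\|m_\mu-Ab\|^2d\mu>0.$$

Since $(I_p-H_{\Sigma_d})\Sigma H_{\Sigma_d}=0$ and $\|\Sigma\|\le p$, we have $\|(I_p-H_B)\Sigma H_B\|\le2p\,\mathcal D(B,\Sigma_d)^{1/2}$. Also $B=H_BB$ and $\|B\|_F^2\le p$. It follows that $\liminf\mathcal D(B,\Sigma_d)\ge\delta_0/4$.

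By (17), $\|(\widehat\Sigma-\Sigma)B\|_F=o_p(p^{3/2})$, so the same argument applies to $\widehat\Sigma$. We may take $\delta=\delta_0/5$. ∎

### Appendix A.5. Proof of Propositions 1 and 2

**Proposition 1.** Let $x=(a,t)$ and $y=(\tilde a,\tilde t)$ have slopes of order $\varepsilon$ and bounded thresholds. All remainders below are uniform. Taylor's formula gives

$$F_x(z)=\Phi(-t)+\phi(t)\{az+a^2tz^2/2+a^3(t^2-1)z^3/6\}+O(\varepsilon^4).$$

Hence $c(x)=t-a^2t/2+O(\varepsilon^3)$ and $\phi\{c(x)\}=\phi(t)\{1+a^2t^2/2+O(\varepsilon^3)\}$. Moreover,

$$\frac{\operatorname{cov}(F_x,F_y)}{\phi(t)\phi(\tilde t)}=a\tilde a\Big[1+\frac{\kappa_3}2(at+\tilde a\tilde t)+\frac{\kappa_4+2}4at\,\tilde a\tilde t+\frac{\kappa_4+3}6\{a^2(t^2-1)+\tilde a^2(\tilde t^2-1)\}\Big]+O(\varepsilon^5).$$

By (2), this covariance also equals $\phi\{c(x)\}\phi\{c(y)\}\{\rho+c(x)c(y)\rho^2/2+O(\rho^3)\}$. Solving for $\rho$ gives

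$$\rho(x,y)=\beta(x)\beta(y)+\frac{\kappa_4-\kappa_3^2}4(a^2t)(\tilde a^2\tilde t)+O(\varepsilon^5),$$

where $\beta(x)=a[1+\kappa_3at/2+a^2\{\kappa_4(t^2-1)/6-1/2\}]$.

The first two terms define an operator of rank at most two. The sum of its two eigenvalues is $\|\beta\|^2+O(\varepsilon^4)$. Their product is $(\kappa_4-\kappa_3^2)/4$ times the Gram determinant of $\beta$ and $a^2t$ in $L^2(\mu_\varepsilon)$. Weyl's inequality gives the result. ∎

**Proposition 2.** In (10), take $\theta_l=\varrho^l$, and give each of the two features with index $l$ a weight proportional to $\varrho^{-l}$. After weighting, $A$ becomes a multiple of the matrix $(\varrho^{-|l-l'|/2})$, which tends to $I_k$ as $\varrho\to\infty$. The weighted version of (10) then has $k$ eigenvalues of each sign, and the ratios of their absolute values tend to 1.

Choose $\varrho$, then $R$, and then $T$ large enough for both inequalities to hold strictly. Finally, mix the design with a small multiple of the uniform distribution on a box. By Step 2 of Appendix A.3, the inequalities persist. ∎

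## Appendix B. Verification Details

### Appendix B.1. Analyticity of the Kernel

**Lemma 1.** *If $d=1$, then $\rho$ is real-analytic on $\mathcal U\times\mathcal U$, where $\mathcal U=(0,\infty)\times\mathbb R$. Moreover, $c(a,t)$ is 1-Lipschitz in $t$. If $d$ is arbitrary and $E\exp(\delta\|Z\|^2)<\infty$ for some $\delta>0$, then $\rho$ is real-analytic on $\mathbb R^{d+1}\times\mathbb R^{d+1}$.*

*Proof.* For real $u$ and $v$, we have $|\Phi(u+\mathrm iv)|\le1+|v|e^{(v^2-u^2)/2}$.

Let $d=1$, and let $(a,t)$ range over a small complex neighbourhood of a point of $\mathcal U$. For all real $z$, the number $az-t$ lies in a region $|v|\le|u|/2+C$, on which $\Phi$ is bounded. In the second setting, $|v|\le\eta(1+\|z\|)$ with $\eta$ as small as we wish. So $|F_xF_y|$ is dominated by $C\exp(\delta\|z\|^2)$.

In both settings, $EF_x$ and $E(F_xF_y)$ are holomorphic near real points. The function $\ell$ is analytic with $\partial\ell/\partial\rho>0$, so the analytic implicit function theorem applies.

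For the Lipschitz property, note that $\Phi(c)=E\Phi(t-aZ)$. Thus $\partial c/\partial t=E\phi(t-aZ)/\phi(c)>0$. This is at most 1 by Jensen's inequality, because $\phi\circ\Phi^{-1}$ is concave. ∎

### Appendix B.2. A Bivariate Normal Tail

Let $(e_1,e_2)$ be standard bivariate normal with correlation $\rho\in[0,1)$. Put $P_{01}=P(e_1\le c_1,e_2>c_2)$ and

$$\omega=\sqrt{1-\rho^2},\quad q=\frac{c_1^2+c_2^2-2\rho c_1c_2}{\omega^2},\quad\xi_1=\frac{\rho c_2-c_1}\omega,\quad\xi_2=\frac{c_2-\rho c_1}\omega .$$

Direct expansion gives

$$q=c_2^2+\xi_1^2=c_1^2+\xi_2^2,\qquad\rho q=c_1c_2+\xi_1\xi_2. \tag{18}$$

**Lemma 2.** *Let $(c_1,c_2,\rho)$ vary with $c_2-c_1\ge\delta$ for a fixed $\delta>0$.*

1. *If $P_{01}\to0$, then $q\to\infty$ and $q\ge\{1+o(1)\}(-2\log P_{01})$.*
2. *If $\xi_1,\xi_2\to+\infty$, then $P_{01}\sim\omega e^{-q/2}/(2\pi\xi_1\xi_2)$ and $q\sim-2\log P_{01}$.*

*Proof.* Substituting $e_1=c_1-\omega v_1$ and $e_2=c_2+\omega v_2$ gives

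$$P_{01}=\frac{\omega e^{-q/2}}{2\pi}\int_0^\infty\!\!\int_0^\infty\exp\Big(-\xi_1v_1-\xi_2v_2-\frac{v_1^2+v_2^2+2\rho v_1v_2}2\Big)dv_1dv_2 .$$

We have $|\xi_1|,|\xi_2|\le\sqrt q$ and $\omega^2q\ge\delta^2/2$. Restricting both variables to $[0,(1+q)^{-1/2}]$ gives $P_{01}\ge C_\delta(1+q)^{-3/2}e^{-q/2}$, which proves part 1.

For part 2, rescale $v_k$ by $\xi_k$ and use dominated convergence. The logarithm of the prefactor is $O(\log q)$. ∎

### Appendix B.3. Propagation of Inertia

The next lemma is a form of a known principle for analytic kernels; compare Donoghue (1974) and Alpay et al. (1997). We include a proof.

**Lemma 3.** *Let $\rho$ be a symmetric real-analytic kernel on $\mathcal U\times\mathcal U$. If $S\subset\mathcal U$ has an interior point, then $N_\pm(S)=N_\pm(\mathcal U)$.*

*Proof.* Fix $y_1,\dots,y_m\in\mathcal U$. Take a closed rectangle in $\mathcal U$ that contains these points and a disc $S_0\subset S$. Let $\Omega$ be its $\eta$-neighbourhood in $\mathbb C^2$. For small $\eta$, the kernel extends to a bounded holomorphic function on $\Omega\times\Omega$.

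Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on $\Omega$. Point evaluations are bounded functionals on $\mathcal H$. The evaluations at points of $S_0$ span a dense subspace of the dual, because an element of $\mathcal H$ that vanishes on $S_0$ is zero. Thus each evaluation at $y_k$ is a norm limit of finite combinations of evaluations on $S_0$. The coefficients may be taken real, since $f(\zeta)\mapsto\overline{f(\bar\zeta)}$ preserves the norm of $\mathcal H$.

Let $\nu$ and $\nu'$ be finite combinations of evaluations. Applying them to the two arguments of $\rho$ gives a number of modulus at most $\|\nu\|\,\|\nu'\|\,\|\rho\|_{L^2(\Omega\times\Omega)}$. Hence $\{\rho(y_k,y_l)\}$ is a limit of matrices $C^\top K_SC$, where $C$ is real and $K_S$ is a kernel matrix on points of $S$. Each such matrix has at most $N_\pm(S)$ eigenvalues of the respective sign, and so does the limit. ∎

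### Appendix B.4. Features with Distant Thresholds

**Lemma 4.** *Let $d=1$ and $a_1,a_2>0$. Put $K(u,v)=\rho\{(a_1,u),(a_2,v)\}$ and $\gamma=\log M$, with $M$ as in (7). For any real $u_1,\dots,u_m$ and $v_1,\dots,v_m$, there are numbers $\varepsilon_T>0$ and matrices $L_T$ of rank at most 20 such that, as $T\to\infty$,*

$$\frac{L_T-\{K(u_i-a_2T,\;v_j+a_1T)\}_{i,j}}{2\varepsilon_T}\to\{\gamma(a_1u_i+a_2v_j)\}_{i,j}.$$

*Proof.* Fix $(u,v)$ and consider the features $(a_1,u-a_2T)$ and $(a_2,v+a_1T)$. We use the notation of Lemma 2 for their table. A superscript $\circ$ denotes the value at $(u,v)=(0,0)$.

**Step 1.** The probability of the outcome $(0,1)$ is

$$P_{01}=E\{\Phi(u-a_2T-a_1Z)\,\Phi(a_2Z-v-a_1T)\}.$$

Multiply the integrand by $2\pi a_1a_2T^2\exp\{a_0^2T^2/2+T(a_1v-a_2u)\}$. By Mills' ratio, the result converges at each $z$ to $\exp\{-(a_1z-u)^2/2-(a_2z-v)^2/2\}$.

These functions of $z$ are log-concave, and their limit has a strict maximum. So their maximizers eventually lie in a fixed compact interval, on which the convergence is uniform. They are therefore uniformly bounded for large $T$. Dominated convergence gives $-2\log P_{01}\sim a_0^2T^2$ and

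$$-2\log(P_{01}/P_{01}^\circ)=\Delta_1-2\gamma(a_1u+a_2v)+o(1), \tag{19}$$

where $\Delta_1=(u^2-2Ta_2u)+(v^2+2Ta_1v)$.

**Step 2.** Both response functions increase, so $\rho\ge0$. We have $c_1\to-\infty$ and $c_2\to\infty$. Hence $\xi_1\ge|c_1|$ and $\xi_2\ge c_2$ tend to infinity, and Lemma 2(2) gives $q\sim a_0^2T^2$.

By the Lipschitz property in Lemma 1, we have $c_k\sim c_k^\circ$, $|c_1|\le a_2T+O(1)$ and $c_2\le a_1T+O(1)$. For $y\sim a_0^2T^2$, define

$$\vartheta_k(y)=\arcsin(|c_k|/\sqrt y),\qquad\vartheta=\vartheta_1+\vartheta_2 .$$

Each $\vartheta_k$ stays bounded away from $\pi/2$, and $\vartheta\le\pi/2+o(1)$. Moreover, $\vartheta_k(y)\sim\vartheta_k^\circ(q^\circ)$. By (18), $\rho=\Psi(q)$, where

$$\Psi(y)=\cos\vartheta(y)=\frac{c_1c_2}y+\Big(1-\frac{c_1^2}y\Big)^{1/2}\Big(1-\frac{c_2^2}y\Big)^{1/2}. \tag{20}$$

The prefactor in Lemma 2(2) satisfies $\omega/(\xi_1\xi_2)=\{\tan\vartheta_1(q)+\tan\vartheta_2(q)\}/q$. Its ratio to its value at $(0,0)$ therefore tends to 1. Together with (19), this gives

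$$\Delta:=q-q^\circ=\Delta_1-2\gamma(a_1u+a_2v)+o(1). \tag{21}$$

In particular, $\Delta=O(T)$ and $\Delta^2=\Delta_1^2+O(T)$.

**Step 3.** Differentiating (20) gives

$$\Psi'(y)=\frac{\sin\vartheta\,(\tan\vartheta_1+\tan\vartheta_2)}{2y},$$

which has exact order $\vartheta^2/y$. Let $\varepsilon_T$ be its value at $y=q^\circ$ and $(u,v)=(0,0)$. Then $\Psi'(q^\circ)\sim\varepsilon_T$ for every fixed $(u,v)$.

For $k\le3$, the $k$th derivative of $\vartheta$ is $O(\vartheta/y^k)$. Hence $\Psi''=O(\varepsilon_TT^{-2})$ and $\Psi'''=O(\varepsilon_TT^{-4})$ between $q^\circ$ and $q$. Taylor's formula and (21) now give

$$\rho=\Psi(q^\circ)+\Psi'(q^\circ)\Delta_1+\tfrac12\Psi''(q^\circ)\Delta_1^2-2\varepsilon_T\{\gamma(a_1u+a_2v)+o(1)\}.$$

Let $L_T$ be the matrix formed by the first three terms at the points $(u_i,v_j)$. The quantity $c_1$ depends only on $u$, the quantity $c_2$ depends only on $v$, and $q^\circ$ depends on neither. By (20) and Leibniz's rule, the matrix of the values $\Psi^{(k)}(q^\circ)$ has rank at most $k+2$. The matrices of the values $\Delta_1$ and $\Delta_1^2$ have ranks at most 2 and 3. Rank is submultiplicative under entrywise products, so $\operatorname{rank}(L_T)\le2+3\cdot2+4\cdot3=20$. ∎

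## References

Alpay, D., Dijksma, A., Rovnyak, J., de Snoo, H. (1997). *Schur Functions, Operator Colligations, and Reproducing Kernel Pontryagin Spaces*. Birkhäuser.

Chen, Y., Li, X., Zhang, S. (2019). Joint maximum likelihood estimation for high-dimensional exploratory item factor analysis. *Psychometrika* 84, 124–146.

Donoghue, W. F. (1974). *Monotone Matrix Functions and Analytic Continuation*. Springer.

Drton, M., Sturmfels, B., Sullivant, S. (2007). Algebraic factor analysis: tetrads, pentads and beyond. *Probability Theory and Related Fields* 138, 463–493.

Ferguson, G. A. (1941). The factorial interpretation of test difficulty. *Psychometrika* 6, 323–329.

Gourlay, N. (1951). Difficulty factors arising from the use of tetrachoric correlations in factor analysis. *British Journal of Statistical Psychology* 4, 65–73.

Grønneberg, S., Foldnes, N. (2024). Factor analyzing ordinal items requires substantive knowledge of response marginals. *Psychological Methods* 29, 65–87.

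Grønneberg, S., Moss, J., Foldnes, N. (2020). Partial identification of latent correlations with binary data. *Psychometrika* 85, 1028–1051.

Hattie, J. (1985). Methodology review: assessing unidimensionality of tests and items. *Applied Psychological Measurement* 9, 139–164.

Koltchinskii, V., Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 113–167.

Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2, 85–93.

Lord, F. M., Novick, M. R. (1968). *Statistical Theories of Mental Test Scores*. Addison-Wesley.

McDonald, R. P., Ahlawat, K. S. (1974). Difficulty factors in binary data. *British Journal of Mathematical and Statistical Psychology* 27, 82–99.

Muthén, B. (1978). Contributions to factor analysis of dichotomous variables. *Psychometrika* 43, 551–560.

Muthén, B., Hofacker, C. (1988). Testing the assumptions underlying tetrachoric correlations. *Psychometrika* 53, 563–578.

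Pearson, K. (1900). On the correlation of characters not quantitatively measurable. *Philosophical Transactions of the Royal Society A* 195, 1–47.

Shapiro, A. (1982). Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. *Psychometrika* 47, 187–199.

Shi, J., Gao, Y., Pan, R., Wang, H. (2024). A latent factor model for high-dimensional binary data. arXiv:2404.08457.

Wherry, R. J., Gaylord, R. H. (1944). Factor pattern of test items and tests as a function of the correlation coefficient: content, difficulty, and constant error factors. *Psychometrika* 9, 237–244.

Zhang, H., Chen, Y., Li, X. (2020). A note on exploratory item factor analysis by singular value decomposition. *Psychometrika* 85, 358–372.
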